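# Long-Only Diversification via Randomized Asset Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to shrink a universe of $d$ stocks is to cluster them by correlation and keep the least volatile stock of each cluster. We ask how many clusters are needed for the kept stocks to match the long-only minimum variance of the universe, in expectation and up to a normalized error $\varepsilon$, whatever the volatilities are. For every correlation matrix with nonnegative entries, we characterize this number by the one-way communication cost of estimating a correlation without ever underestimating it. The characterization holds up to a factor $O(1/\varepsilon)$ and a quadratic change of accuracy. For small $\varepsilon$ and unrestricted $d$, the worst-case number of clusters is of order $B/\varepsilon$ for $B$ blocks, of order $\varepsilon^{-(r+1)}$ for a fixed number $r$ of factors, and $e^{\Theta(1/\varepsilon)}$ for hierarchical correlations. Finally, lowering one entry per row of a constant correlation matrix can force almost $d$ clusters.

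## 1. Introduction

Since Markowitz (1952), diversification has been measured by the variance of a portfolio. An investor who can follow only a few stocks must select them before she minimizes this variance. Beginning with Mantegna (1999), a large literature has organized stocks by clustering their correlations, and the clusters are a natural basis for the selection.

Tang, Xu and Zhou (2022) put this practice on a precise footing. They ask a clustering to meet two requirements.

**Criterion 1.** *Members of a cluster are strongly correlated with one another.*

**Criterion 2.** *Members of a cluster have nearly equal correlations with any third asset.*

They then keep the least volatile member of each cluster. In a correlation blockmodel, they prove that no other choice of one asset per block has a smaller long-only minimum variance. Wang, Xu and Zhou (2022) use the same rule with a multi-factor model.

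The goal of the method, however, is to approximate the diversification of the *whole universe*, and that theorem makes no comparison with the whole universe. This leads to our question. For which correlation matrices does some clustering, of size independent of the number of stocks, achieve the goal? And how many clusters does it need?

Existing theory addresses other questions. Bunea et al. (2020) determine when blocks can be recovered from data. Kercheval and Sowunmi (2026) and Ovalle et al. (2026) describe the long-only minimum variance portfolio under one-factor and block structures. Cotton (2026) computes the variance lost by a two-tier allocation that may hold every asset and sell short. To our knowledge, the cost of discarding all but the least volatile member of each cluster has not been characterized.

Our answer rests on a third requirement, which concerns random clusterings.

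**Criterion 3.** *For any two fixed assets $i$ and $l$, the cluster of $i$ is unlikely to contain an asset, other than $l$, that is noticeably more correlated with $l$ than $i$ is.*

This weakens Criterion 2 in two ways. It is one-sided, and the asset $l$ is fixed before the clustering is drawn.

We make three contributions. All concern long-only portfolios, nonnegative correlations, and guarantees that hold for every volatility vector. First, Criteria 1 and 2 together determine the loss of a deterministic clustering within a factor of four. Second, for random clusterings, Criterion 3 is necessary for a small loss, and it is sufficient after a random splitting step. This is our main result, and it assumes no model. Third, we find the worst-case number of clusters up to constant factors in block and factor models, and its logarithm up to constant factors in hierarchical models. Hierarchical correlations, which look ideal for clustering, can require exponentially many clusters.

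The closest idea that we know outside finance is the partition property of matroids (Babaioff et al., 2009; Abdolazimi et al., 2021). There, too, a random partition is chosen without seeing the weights, and the best element of each part is kept. The objective there is additive and the difficulty is feasibility, whereas here the difficulty is the interaction among the selected assets. Our proofs use random hashing, as in Cormode and Muthukrishnan (2005), and an entropy chain-rule argument of a kind familiar from one-way communication lower bounds.

Section 2 defines the loss and states the characterization. Section 3 treats specific market models, and Section 4 concludes. The proofs are in Appendix A.

## 2. Diversification loss and clustering algorithm

We use the following notation.

- $[d]=\{1,\dots,d\}$, and $e_i$ is the $i$-th coordinate vector.
- For a vector $x$, $|x|$ is its Euclidean norm, $\|x\|_1$ is its $\ell_1$ norm, and $x(A)=\sum_{i\in A}x_i$.
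- $\Delta(S)$ is the set of probability vectors supported on $S$, and $\Delta=\Delta([d])$.
- For a partition $G$ of $[d]$, $G(i)$ is the cluster containing $i$.
- $f\asymp g$ means that $f/g$ lies between two positive constants.

### 2.1. Model setup

There are $d\ge2$ assets with correlation matrix $\rho$, volatilities $\sigma\in(0,\infty)^d$, and covariances $\Sigma_{ij}=\sigma_i\sigma_j\rho_{ij}$. The following assumption is in force throughout.

**Assumption 1.** All entries of $\rho$ are nonnegative.

The long-only minimum variance of a set $S$ of assets is $V(S)=\min_{w\in\Delta(S)}w^\top\Sigma w$.

A *clustering* is a possibly random partition $G$ of $[d]$, whose law may depend on $\rho$ but not on $\sigma$. Its *size* is the largest number of clusters that it can have. The *representative* of a cluster is its least volatile member, with ties broken by index. Let $R$ be the set of representatives.

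The *loss* $L(G)$ is the least $\varepsilon\ge0$ such that
$$
\mathbb E\,V(R)\le w^\top\Sigma w+\varepsilon\,(w^\top\sigma)^2
\qquad\text{for all }\sigma\in(0,\infty)^d,\ w\in\Delta. \tag{1}
$$
The normalization $(w^\top\sigma)^2$ is the variance that $w$ would have without any diversification, as in Choueifaty and Coignard (2008). Our object of study is
$$
K(\rho,\varepsilon)=\text{the least size of a clustering with }L(G)\le\varepsilon .
$$
Singletons have zero loss, so $K(\rho,\varepsilon)\le d$.

The loss is closely related to relative error. If $\mathbb E V(R)\le(1+\varepsilon)V([d])$ for all $\sigma$, then $L(G)\le\varepsilon$, because $w^\top\Sigma w\le(w^\top\sigma)^2$. So all our lower bounds hold for relative error as well. Conversely, if all correlations are at least $c>0$, then (1) gives $\mathbb E V(R)\le(1+L(G)/c)\,V([d])$.

Two further facts are verified in Appendix A.1.

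- If all correlations are at least $c\in(0,1)$, the loss is unchanged when (1) is required only for $\max_i\sigma_i\le c^{-1}\min_i\sigma_i$.
- An investor who selects assets using $\rho$ and $\sigma$ jointly can always achieve (1) with $\lceil1/\varepsilon\rceil$ assets. This is Maurey's sampling argument (Pisier, 1981).

Whatever $K(\rho,\varepsilon)$ requires beyond $\lceil1/\varepsilon\rceil$ is therefore the price of clustering first and selecting afterwards.

Criterion 2 is measured by the correlation difference of Bunea, Giraud and Luo (2016),
$$
\operatorname{CORD}(i,j)=\max_{l\ne i,j}|\rho_{il}-\rho_{jl}|,
$$
where an empty maximum is zero.

**Theorem 1.** *Under Assumption 1, let $G$ be deterministic, and put*
$$
D=\max_{i\in[d],\ j\in G(i)}\max\{1-\rho_{ij},\ \operatorname{CORD}(i,j)\}.
$$
*Then $D/2\le L(G)\le2D$.*

The proof is in Appendix A.2. The theorem shows that Criteria 1 and 2 are the right ones for deterministic clusterings. It also shows their limit. If no two assets have correlation above $1/2$, then every deterministic clustering with fewer than $d$ clusters has loss at least $1/4$.

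### 2.2. The SPLIT procedure

We measure Criterion 3 by the *expected correlation difference*
$$
\operatorname{ECORD}(G)=\max_{i\ne l}\ \mathbb E\Big[\max_{j\in G(i)\setminus\{l\}}\rho_{jl}-\rho_{il}\Big]. \tag{2}
$$
For deterministic $G$, this is the largest CORD within a cluster. Let
$$
N(\rho,\delta)=\text{the least size of a clustering with }\operatorname{ECORD}(G)\le\delta .
$$
This definition involves neither volatilities nor portfolios. The following procedure converts a small ECORD into a small loss.

> **Procedure SPLIT$(G,m)$.**
> 1. Give each asset an independent uniform label in $[m]$.
> 2. Independently, draw independent copies $G^1,\dots,G^m$ of $G$.
> 3. Put two assets together if they have the same label $s$ and lie in the same cluster of $G^s$.

The procedure multiplies the size by at most $m$. When $G$ is deterministic, it cuts each cluster into $m$ random pieces.

**Theorem 2.** *Under Assumption 1, every clustering $G$ and every integer $m\ge1$ satisfy*
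$$
\operatorname{ECORD}(G)\le10\sqrt{L(G)},
\qquad
L(\operatorname{SPLIT}(G,m))\le2\operatorname{ECORD}(G)+\frac1m .
$$
*Consequently, for every $\varepsilon\in(0,1)$,*
$$
N(\rho,10\sqrt\varepsilon)\ \le\ K(\rho,\varepsilon)\ \le\ \lceil2/\varepsilon\rceil\,N(\rho,\varepsilon/4). \tag{3}
$$

The proof is in Appendix A.3. No constant depends on $d$. Criterion 1 has disappeared, since random splitting replaces it.

### 2.3. A communication game

Suppose that Alice holds an asset $i$ and Bob holds an asset $l\ne i$. They know $\rho$ and share random bits. Alice sends one message. Bob must then announce a number that is *never* below $\rho_{il}$, and that exceeds it by at most $\delta$ in expectation.

For fixed random bits, Alice's messages partition the assets, and Bob's smallest safe answer is the inner maximum in (2). Hence $N(\rho,\delta)$ is exactly the least number of possible messages in this game.

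By (3), a family of nonnegative correlation matrices can be clustered with bounded size at every positive loss if and only if the game can be played with boundedly many bits at every positive accuracy. The one-sidedness is essential. With two-sided error, $O(\delta^{-2})$ bits suffice for any inner products of unit vectors (Kremer, Nisan and Ron, 1999), and thus for any correlation matrix.

The square root in (3) cannot be improved.

**Theorem 3.** *Let $t\in(0,1/2]$, $q=\lceil t^{-2}\rceil$ and $n\ge q$. There is a nonnegative correlation matrix on $2n$ assets with*
$$
K(\rho,5t^2)\le2q^3\qquad\text{and}\qquad N(\rho,t/2)\ge n/2 .
$$

The proof is in Appendix A.4. The factor of order $1/\varepsilon$ in (3) is also needed. Indeed, a one-block model has $N(\rho,0)=1$, while Theorem 5 below shows that it can require order $1/\varepsilon$ clusters.

### 2.4. Estimated correlations

The recovery guarantee for the PARTITION procedure of Tang, Xu and Zhou (2022) requires well-separated blocks. A guarantee on diversification does not. The procedure is recalled in Appendix A.5, where we prove the next result.

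**Theorem 4.** *Under Assumption 1, let $\widehat\rho$ be a fixed symmetric matrix with $\max_{i,j}|\widehat\rho_{ij}-\rho_{ij}|\le\eta$. Let $\widehat G$ be the output of PARTITION, applied to the CORD of $\widehat\rho$ with threshold $\tau$. Then*
$$
L(\operatorname{SPLIT}(\widehat G,m))\le6\tau+4\eta+1/m .
$$
*If $\rho$ follows a blockmodel with $B$ blocks, as defined in Section 3, and $\tau\ge2\eta$, then this clustering has size at most $mB$.*

The theorem accounts for estimation error in the clustering stage only. The loss is still evaluated with the true volatilities and optimal weights.

## 3. Analysis of market models

### 3.1. Block, factor and hierarchical models

We consider three classes of correlation matrices.

- *Blockmodels with at most $B$ blocks.* The standardized returns are $F_{z(i)}+U_i$ for a map $z:[d]\to[B]$. The $U_i$ are uncorrelated with each other and with the factors $F_k$.
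- *$r$-factor models.* There are $b_i\in\mathbb R^r$ with $|b_i|\le1$ and $\rho_{ij}=b_i^\top b_j$ for $i\ne j$.
- *Hierarchical models.* For all $i,j,l$, we have $\rho_{ij}\ge\min\{\rho_{il},\rho_{lj}\}$. These are the matrices described by a dendrogram; see Tola et al. (2008).

Let $K_{\rm block}$, $K_{\rm factor}$ and $K_{\rm hier}$ be the maxima of $K(\rho,\varepsilon)$ over the $d\times d$ matrices in these classes that satisfy Assumption 1.

**Theorem 5.** *For $d\ge2$, $B,r\ge1$ and $0<\varepsilon\le1/1600$,*
$$
K_{\rm block}\asymp\min\{d,\ B/\varepsilon\},\qquad
K_{\rm factor}\asymp\min\{d,\ \varepsilon^{-(r+1)}\},\qquad
\log K_{\rm hier}\asymp\min\{\log d,\ 1/\varepsilon\}.
$$
*The constants in the second relation depend only on $r$. The others are absolute.*

The proof is in Appendix A.6, and its upper bounds are explicit constructions. Already a one-factor market can need order $\varepsilon^{-2}$ clusters, although $\lceil1/\varepsilon\rceil$ jointly selected stocks suffice.

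The lower bounds do not rely on extreme volatilities. The block and hierarchical examples have all correlations at least $1/4$ and $1/2$, so volatility ratios of $4$ and $2$ suffice. In the factor example, the ratio is bounded in terms of $r$.

### 3.2. One exceptional correlation per asset

Let $d$ be even, and arrange the assets in pairs. Give correlation $1/2$ to any two assets in different pairs. Let $\rho^+$ have correlation $3/4$ within each pair, and let $\rho^-$ have correlation $1/4$. Both matrices are positive definite, and they have identical CORD matrices.

**Theorem 6.** *For every $\varepsilon\in(0,1)$,*
$$
K(\rho^+,\varepsilon)\le\lceil3/(2\varepsilon)\rceil,
\qquad
K(\rho^-,\varepsilon)\ge(1-34\varepsilon)\,d .
$$
*The lower bound remains true if each representative is chosen by an arbitrary rule that sees $\rho$, the partition, and only the volatilities in its own cluster.*

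The proof is in Appendix A.7. The CORD matrix alone therefore cannot decide whether a market can be clustered. The contrast mirrors the classical gap between the two kinds of one-sided error in equality testing (Kushilevitz and Nisan, 1997).

## 4. Conclusion

For nonnegative correlations, a bounded number of low-volatility representatives can match a long-only universe to any prescribed accuracy exactly when Criterion 3 can be met with a bounded number of clusters. Block, factor and hierarchical markets all qualify, at very different costs.

Our guarantees are worst-case in the volatilities, and we make no empirical claim. Several questions remain. Can a nearly smallest clustering with a given ECORD be computed efficiently? What replaces Criterion 3 when correlations may be negative? Can other within-cluster rules improve the rates in Theorem 5?

## Appendix A. Proofs

### A.1. Preliminaries

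We use a standard change of variables; see, e.g., Lemma 1 of Ovalle et al. (2026). For $a\in[0,\infty)^d$, put
$$
Q_a(x)=2a^\top x-x^\top\rho x,\qquad
P_a(S)=\max_{x\ge0,\ \operatorname{supp}x\subset S}Q_a(x)=\max_{x\in\Delta(S)}\frac{(a^\top x)^2}{x^\top\rho x},
$$
and $V_a(S)=1/P_a(S)$. The two maxima agree by optimizing the scale of $x$. For the same reason, a maximizer of $Q_a$ satisfies $Q_a(x)=x^\top\rho x$.

Assumption 1 gives $x^\top\rho x\ge|x|^2$ for $x\ge0$. So the maxima are attained and are continuous in $a$. It also shows that deleting coordinates with $a_j=0$ never decreases $Q_a$.

Now take $a_i=1/\sigma_i$ and $x_i=w_i\sigma_i/(w^\top\sigma)$. Then $a^\top x=1/(w^\top\sigma)$ and $w^\top\Sigma w=x^\top\rho x/(a^\top x)^2$. Thus $V=V_a$, and (1) becomes
$$
(a^\top x)^2\,\mathbb E V_a(R)\le x^\top\rho x+\varepsilon\qquad\text{for all }x\in\Delta. \tag{4}
$$

A *test* is a nonzero vector $a\ge0$, together with a ranking of the assets along which $a$ is nonincreasing. In a test, each cluster is represented by its first-ranked member. When we do not specify the ranking, any compatible one may be used.

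**Lemma 1.** *If $L(G)\le\varepsilon$, then every test satisfies (4), and*
$$
\mathbb E P_a(R)\ge Q_a(x)-\varepsilon\|x\|_1^2\qquad\text{for all }x\ge0. \tag{5}
$$

*Proof.* Add to $a$ a small positive vector that decreases strictly along the ranking. The representatives are unchanged, and (4) applies. Now let the perturbation vanish. The limit is valid because there are finitely many partitions and $P_a(R)\ge\max_ja_j^2>0$.

For $x\ne0$, put $A=x^\top\rho x+\varepsilon\|x\|_1^2$. Jensen's inequality and (4) give
$$
\mathbb E P_a(R)\ge1/\mathbb E V_a(R)\ge(a^\top x)^2/A\ge2a^\top x-A. \qquad\square
$$

Taking $a=0$ outside a subset shows that passing to a principal submatrix cannot increase $K(\rho,\varepsilon)$.

Write $\pi(i)$ for the representative of the cluster of $i$.

**Lemma 2.** *If $\varepsilon\ge0$ and $\mathbb E\rho_{\pi(i)\pi(l)}\le\rho_{il}+\varepsilon$ for all $\sigma$ and all $i\ne l$, then $L(G)\le\varepsilon$.*

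*Proof.* Given $x\in\Delta$, let $y=\sum_ix_ie_{\pi(i)}$. Then $a^\top y\ge a^\top x$, so $(a^\top x)^2V_a(R)\le y^\top\rho y$. Taking expectations gives (4). $\square$

We now verify the two facts from Section 2.1.

*Bounded volatility ratios.* Suppose that all correlations are at least $c\in(0,1)$, and that (4) holds on $[c,1]^d$. Take a positive $a$, scaled so that $\max_ja_j=1$, and put $a'_j=\max\{a_j,c\}$. Perturbing within $[c,1]^d$ shows that (4) holds for $a'$ with the ranking of $a$.

Let $y$ maximize $Q_a$ on $R$. The optimality conditions are $(\rho y)_j\ge a_j$ on $R$, with equality where $y_j>0$. Some representative has $a_j=1$, so $\|y\|_1\ge1$. Hence $(\rho y)_j\ge c$ for every $j$, and $y$ also satisfies the optimality conditions for $a'$. Thus $V_a(R)=V_{a'}(R)$. Since $a\le a'$, (4) follows for $a$.

*Joint selection.* Let $k=\lceil1/\varepsilon\rceil$, and let $x\in\Delta$ minimize $(x^\top\rho x+\varepsilon)/(a^\top x)^2$. The empirical distribution $y$ of $k$ independent draws from $x$ satisfies
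$$
\mathbb E\,y^\top\rho y\le x^\top\rho x+1/k,\qquad \mathbb E(a^\top y)^2\ge(a^\top x)^2 .
$$
So some realization has $y^\top\rho y/(a^\top y)^2$ at most the minimum above. Its support satisfies (1).

### A.2. Proof of Theorem 1

The number $D$ is the maximum of $\rho_{jl}-\rho_{il}$ over all $i$, all $j\in G(i)$ and all $l\in[d]$. Therefore
$$
\rho_{\pi(i)\pi(l)}\le\rho_{i\pi(l)}+D\le\rho_{il}+2D,
$$
and Lemma 2 gives the upper bound.

If $D>0$, choose $i,j,l$ attaining the maximum. Then $i\notin\{j,l\}$, though $j=l$ is possible. Let $a$ be the indicator of $\{i,j,l\}$, and rank $j$ first. Since $i\notin R$, we have $V_a(R)\ge(1+\rho_{jl})/2$. The vector $x=(e_i+e_l)/2$ has $a^\top x=1$ and $x^\top\rho x=(1+\rho_{il})/2$. So (4) gives $L(G)\ge D/2$. $\square$

### A.3. Proof of Theorem 2

We begin with necessity. The idea is to choose volatilities for which $i$ is the only asset that can improve on holding $l$ alone.

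**Lemma 3.** *Suppose that $L(G)\le\varepsilon$. For $i\ne l$, let $Z=\max_{j\in G(i)}\rho_{jl}-\rho_{il}$. Then $\mathbb P(Z>s)\le25\varepsilon/s^2$ for all $s>0$.*

*Proof.* Put $t=s/2$. We may assume that $\rho_{il}+2t<1$, since otherwise the event is empty. In particular, $t<1/2$. Let $A=\{j\ne l:\rho_{jl}>\rho_{il}+2t\}$, and set
$$
a_l=1,\qquad a_i=\rho_{il}+t,\qquad a_j=\rho_{jl}-t\ \ (j\in A),
$$
with $a_j=0$ elsewhere. For $x$ supported on $A\cup\{i,l\}$,
$$
Q_a(x)=1-(x-e_l)^\top\rho\,(x-e_l)+2t\,\big(x_i-x(A)\big). \tag{6}
$$

If $Z>s$, then $G(i)$ contains some $j\in A\cup\{l\}$, and $a_j>a_i$. So $i\notin R$, and (6) gives $P_a(R)\le1$.

Let $x^*$ attain $P^*=P_a([d])$ and be supported on $A\cup\{i,l\}$. We have $P^*\ge Q_a(e_l+te_i)=1+t^2$. By (6), this forces $x^*(A)\le x_i^*$. Hence
$$
\|x^*\|_1^2\le(x_l^*+2x_i^*)^2\le5|x^*|^2\le5\,x^{*\top}\rho x^*=5P^* .
$$
Write $p=\mathbb P(Z>s)$. By (5),
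$$
P^*-5\varepsilon P^*\le\mathbb E P_a(R)\le P^*-p\,(P^*-1).
$$
Therefore $p\le5\varepsilon(1+t^2)/t^2\le25\varepsilon/s^2$. $\square$

We prove sufficiency in a slightly more general form, which is needed for Theorem 6.

**Lemma 4.** *Suppose that $\rho_{ij}=\rho'_{ij}+\Gamma_{ij}$ for $i\ne j$. Here $\rho'$ and $\Gamma$ are symmetric, and $\Gamma$ is nonnegative, with zero diagonal and row sums at most $\gamma$. Let $\delta$ be the quantity (2) computed with $\rho'$. Then*
$$
L(\operatorname{SPLIT}(G,m))\le2\delta+(1+2\gamma)/m .
$$

*Proof.* The case $m=1$ is immediate from Lemma 2, so let $m\ge2$. Fix $\sigma$ and $i\ne l$, and let $\pi$ refer to the split clustering. With probability $1/m$, the assets $i$ and $l$ have the same label. We then use $\rho_{\pi(i)\pi(l)}-\rho_{il}\le1$. From now on, condition on their labels being $s\ne s'$.

For the $\rho'$ term, condition on all labels. Then $\pi(l)$ depends only on $G^{s'}$, and $\pi(l)\ne i$. Also $\pi(i)\in G^s(i)\setminus\{\pi(l)\}$. Averaging over the independent copy $G^s$ bounds the mean of $\rho'_{\pi(i)\pi(l)}$ by $\rho'_{i\pi(l)}+\delta$. Since $\pi(l)\in G^{s'}(l)\setminus\{i\}$, averaging over $G^{s'}$ bounds it by $\rho'_{il}+2\delta$.

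For the $\Gamma$ term, let $C_s$ be the set of assets with label $s$. Nonnegativity gives
$$
\Gamma_{\pi(i)\pi(l)}\le\Gamma_{il}+\sum_{j\in C_{s'}\setminus\{l\}}\Gamma_{ij}+\sum_{j\in C_s\setminus\{i\}}\Gamma_{j\pi(l)} .
$$
The first sum has mean at most $\gamma/m$. Given $C_{s'}$ and $G^{s'}$, the asset $\pi(l)$ is fixed, and each $j\notin C_{s'}\cup\{i\}$ has label $s$ with probability $1/(m-1)$. So the second sum has mean at most $\gamma/(m-1)$.

Multiplying by the probability $(m-1)/m$ of distinct labels, we obtain
$$
\mathbb E\rho_{\pi(i)\pi(l)}-\rho_{il}\le1/m+2\delta+2\gamma/m .
$$
Lemma 2 completes the proof. $\square$

The random variable in (2) is at most $Z$. With $\varepsilon=L(G)$, Lemma 3 gives
$$
\mathbb E Z\le\int_0^\infty\min\{1,25\varepsilon/s^2\}\,ds=10\sqrt\varepsilon .
$$
This is the first inequality of Theorem 2. The second is Lemma 4 with $\Gamma=0$. Taking $m=\lceil2/\varepsilon\rceil$ gives (3). $\square$

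### A.4. Proof of Theorem 3

Take unprimed assets $1,\dots,n$ and primed assets $1',\dots,n'$, with standardized returns
$$
X_i=\frac{\Theta+E_i}{\sqrt2},\qquad
X_{i'}=\sqrt2\,t\,(\Theta-E_i)+\sqrt{1-4t^2}\,E_i' .
$$
The variables $\Theta,E_i,E'_i$ are uncorrelated with unit variance. All correlations are nonnegative, and $\rho_{j'i}=t\,\mathbf 1\{j\ne i\}$.

Suppose that $\operatorname{ECORD}(G)\le t/2$. Applying (2) to the pair $(i',i)$ shows that, with probability at least $1/2$, $i'$ is the only primed asset in its cluster. So $G$ has size at least $n/2$.

For the upper bound, assign the assets of each type independently and uniformly to $q^3$ clusters reserved for that type. Fix $\sigma$, and let $T$ consist of the $q$ least volatile assets of each type. Except with probability at most $2\binom q2/q^3\le t^2$, the members of $T$ lie in distinct clusters, and then $T\subset R$.

For $x\in\Delta$, the variance $x^\top\rho x$ is the sum of a term depending only on the total weight of each type and of
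$$
\sum_{i=1}^n\Big[\tfrac12x_i^2-2t\,x_ix_{i'}+(1-2t^2)\,x_{i'}^2\Big]. \tag{7}
$$
Each bracket is nonnegative. Since $1-2t^2\ge1/2$, setting one of its variables to zero raises it by at most $2t^2$ times the square of the other. Thus deleting all weight outside $T$ raises (7) by at most $2t^2$.

Next, spread the deleted weight of each type evenly over the members of $T$ of that type, and call the result $y$. Each coordinate grows by at most $1/q$. The cross terms in (7) do not increase, and the square terms increase by at most $\sum_j2y_j/q\le2t^2$. Hence $y^\top\rho y\le x^\top\rho x+4t^2$, while $a^\top y\ge a^\top x$.

So $(a^\top x)^2V_a(R)\le x^\top\rho x+4t^2$ when $T\subset R$. In all cases $(a^\top x)^2V_a(R)\le1$. Thus (4) holds with $\varepsilon=5t^2$. $\square$

### A.5. Proof of Theorem 4

PARTITION repeatedly finds the closest pair $(i,j)$ among the remaining assets. If their dissimilarity exceeds $\tau$, it removes $\{i\}$ as a cluster. Otherwise it removes, as one cluster, all remaining assets within $\tau$ of $i$ or of $j$. Call $i$ the anchor of the cluster. A last remaining asset forms its own cluster and is its anchor.

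The CORD of any symmetric matrix satisfies the triangle inequality. To bound $\operatorname{CORD}(i,j)$ through a third asset $k$, only the coordinate $l=k$ needs attention, and there
$$
|\rho_{ik}-\rho_{jk}|\le|\rho_{ki}-\rho_{ji}|+|\rho_{ij}-\rho_{kj}|\le\operatorname{CORD}(k,j)+\operatorname{CORD}(i,k).
$$
So each cluster has diameter at most $3\tau$ in the estimated CORD, and at most $3\tau+2\eta$ in the true CORD. Theorem 2 gives the bound on the loss.

Distinct anchors have estimated CORD greater than $\tau$. Two assets in the same block have estimated CORD at most $2\eta$. If $\tau\ge2\eta$, each block therefore contains at most one anchor. $\square$

### A.6. Proof of Theorem 5

In the lower bounds, $G$ has size $K$ and loss at most $\varepsilon$. It suffices to construct examples with at most $d$ assets. By Appendix A.1, we may then add assets, respectively by enlarging a block, by repeating a loading, or by giving the new assets correlation $1/2$ with all others.

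**Blockmodels.** The partition into blocks has ECORD zero. Theorem 2 gives $K_{\rm block}\le B\lceil1/\varepsilon\rceil$.

For the lower bound, we may assume $B\le d$. Let $b=1$ if $B=1$, and $b=2\lfloor B/2\rfloor$ otherwise. Take $b$ blocks, each of size
$$
n=\min\{\lfloor d/b\rfloor,\ \lfloor1/(4\varepsilon)\rfloor\}.
$$
Arrange the blocks in pairs, and give the $p$-th pair the factors $\Theta/\sqrt2\pm E_p/2$, where $\Theta$ and the $E_p$ are uncorrelated with unit variance. If $b=1$, use just one such factor. The correlations are $3/4$ within a block, $1/4$ between paired blocks, and $1/2$ otherwise.

Fix a block, and let $M$ be the number of clusters that meet it. Test with $a$ equal to its indicator and $x$ uniform on it. By (4),
$$
\frac34+\mathbb E\frac1{4M}\le\frac34+\frac1{4n}+\varepsilon .
$$
Since $\varepsilon\le1/(4n)$, Jensen's inequality gives $\mathbb E M\ge n/2$.

If $b>1$, take $i$ in this block and $l$ in the paired block. Whenever $G(i)$ is not contained in the block of $i$, we have $Z\ge1/4$. By Lemma 3, with $s\uparrow1/4$, this has probability at most $400\varepsilon\le1/4$.

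So, for any $b$, the expected number of clusters contained in the block is at least $n/2-n/4$. Summing over blocks gives
$$
K\ge bn/4\ge\tfrac1{64}\min\{d,\ B/\varepsilon\}.
$$

**Factor models.** The unit ball of $\mathbb R^r$ can be partitioned into at most $(1+4/\delta)^r$ cells of diameter at most $\delta$. Assets with loadings in one cell have CORD at most $\delta$. By (3),
$$
K_{\rm factor}\le\lceil2/\varepsilon\rceil(1+16/\varepsilon)^r .
$$

For the lower bound, fix $n\ge1$ and put $t=1/(2n\sqrt{2r})$. For each $z\in\{n+1,\dots,2n\}^r$, take a set $S_z$ of $n$ *grid assets* with loading $tz$. Their residual variances $\psi_j=1-|b_j|^2$ lie in $[1/2,1]$. Add $r$ *factor assets*, with loadings $e_1,\dots,e_r$ and no residual variance.

Let $h^s=(1,\dots,1)^\top+e_s$ for $s\in[r]$. These vectors are linearly independent. The test $(s,z)$ has
$$
a_j=b_j^\top h^s+t\,\mathbf 1\{j\in S_z\},
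$$
with ties broken against the members of $S_z$. In this test,
$$
Q_a(x)=|h^s|^2-\Big|\sum_jx_jb_j-h^s\Big|^2+2t\,x(S_z)-\sum_j\psi_jx_j^2 .
$$
It follows that $P_a(R)\le|h^s|^2+t^2\sum_{j\in S_z\cap R}\psi_j^{-1}$.

Put $x_j^*=t/\psi_j$ on $S_z$, and $x_j^*=0$ on the other grid assets. Each coordinate of $\sum_{j\in S_z}x_j^*b_j$ is at most $4n^2t^2\le1$. So we can give the factor assets nonnegative weights that make $\sum_jx^*_jb_j=h^s$. Then
$$
Q_a(x^*)=|h^s|^2+t^2\sum_{j\in S_z}\psi_j^{-1},\qquad \|x^*\|_1\le r+1+2nt\le3r .
$$
By (5), $t^2\,\mathbb E|S_z\setminus R|\le9r^2\varepsilon$. That is,
$$
\mathbb E|S_z\setminus R|\le72r^3n^2\varepsilon\qquad\text{in every test }(s,z). \tag{8}
$$

Now fix a realization of $G$. Call a grid asset *extreme* if, for every $s$, it maximizes $b_j^\top h^s$ among the grid assets of its cluster.

These inner products are integer multiples of $t$. A non-extreme asset in $S_z$ is therefore outranked within its cluster in at least one test $(s,z)$. By linear independence, the extreme assets of a cluster all lie in a single $S_z$. At most one of them is a representative in the test $(1,z)$.

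Thus the sum of $|S_z\setminus R|$ over all $rn^r$ tests is at least $n^{r+1}-K$. By (8),
$$
n^{r+1}-K\le72r^4n^{r+2}\varepsilon .
$$
Choose the largest $n$ with $n\le1/(144r^4\varepsilon)$ and $n^{r+1}+r\le d$. Then $K\ge n^{r+1}/2$, which has the required order. If there is no such $n\ge1$, then $\min\{d,\varepsilon^{-(r+1)}\}$ is bounded in terms of $r$, and $K\ge1$ suffices.

**Hierarchical models: upper bound.** Fix $n\ge1$. For each level $k\in[n]$, the relation $\rho_{ij}\ge k/n$ is an equivalence relation. Give every class at every level an independent fair bit. Each asset then receives $n$ bits. Cluster together the assets with identical strings.

Fix $i\ne l$, and put $k_0=\lfloor n\rho_{il}\rfloor$. At levels above $k_0$, the assets $i$ and $l$ lie in different classes. Let $Y$ count the consecutive levels $k_0+1,k_0+2,\dots$ at which their bits agree. Then $\mathbb P(Y\ge h)\le2^{-h}$, so $\mathbb E Y\le1$.

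If $j\in G(i)$, the bits of $i$, $j$ and $l$ agree at every level $k\le n\rho_{jl}$. So $\lfloor n\rho_{jl}\rfloor\le k_0+Y$, and $\rho_{jl}-\rho_{il}\le(Y+1)/n$. This proves $N(\rho,2/n)\le2^n$. By (3),
$$
K_{\rm hier}\le\lceil2/\varepsilon\rceil\,2^{\lceil8/\varepsilon\rceil}.
$$

**Hierarchical models: lower bound.** Let $H=16n$, and index the assets by the leaves $\{0,1\}^H$ of a binary tree. Let $\ell(i,j)$ be the length of the common prefix of $i$ and $j$, and put $\rho_{ij}=\frac12+\frac{\ell(i,j)}{2H}$. Writing $x(v)$ for the weight of the leaves below a node $v$, we have
$$
x^\top\rho x=\frac12\Big(\sum_ix_i\Big)^2+\frac{\Phi(x)}{2H},\qquad
\Phi(x)=\sum_{h=1}^H\ \sum_{v\in\{0,1\}^h}x(v)^2 .
$$
So $\rho$ is a hierarchical correlation matrix. We claim that $\log K\le n/16$ forces $\varepsilon\ge1/H$.

Choose a random test, independently of $G$, as follows. Draw $k$ uniformly from $\{0,8,\dots,8(n-1)\}$. Draw a uniform node $v$ of depth $k$, and a uniform descendant $u$ of $v$ of depth $k+8$. Let $T$ be the set of leaves below $u$. Independently of $u$, draw $H$ independent uniform leaves $I_1,\dots,I_H$ below $v$. Let $a$ be the indicator of $T\cup\{I_1,\dots,I_H\}$, and rank $T$ first.

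Let $x$ be the empirical distribution of $I_1,\dots,I_H$. Then $a^\top x=1$, and
$$
\mathbb E[\Phi(x)-k]\le1+\mathbb E[\ell(I_1,I_2)-k]\le2. \tag{9}
$$

Let $U$ be the set of sampled leaves whose clusters do not meet $T$. Every representative with $a_j>0$ lies in $T\cup U$. Take $y\in\Delta(T\cup U)$, and put $\beta=y(U)$.

Each of the first $k$ levels contributes $1$ to $\Phi(y)$. Each of the next eight contributes at least $(1-\beta)^2$. At least $H/2$ levels remain, and each contributes at least $\beta^2/|U|$. Minimizing over $\beta$ gives
$$
\Phi(y)-k\ge\frac1{1/8+2|U|/H}. \tag{10}
$$
This also holds when $U$ is empty.

To bound $|U|$, fix a realization of $G$. Let $\mu_v$ be the law of the cluster of a uniform leaf below $v$. Let $\mathcal H_k$ be the average entropy of $\mu_v$ over nodes of depth $k$. By Jensen's inequality,
$$
1-\mu_v(\operatorname{supp}\mu_u)\le-\log\mu_v(\operatorname{supp}\mu_u)\le\operatorname{KL}(\mu_u\,\|\,\mu_v).
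$$
The left side is the conditional probability that the cluster of $I_1$ misses $T$. Since $\mu_v$ is the average of the $\mu_u$, the right side has mean $\mathcal H_k-\mathcal H_{k+8}$ given $k$. Averaging over $k$ telescopes, so
$$
\mathbb E|U|/H\le\mathcal H_0/n\le(\log K)/n\le1/16 .
$$

By convexity, the right side of (10) has mean at least $4$. Averaging (4) over the test and using (9), we get $\varepsilon\ge(4-2)/(2H)=1/H$. This proves the claim.

Finally, take $n=\min\{\lfloor(\log_2d)/16\rfloor,\lfloor1/(32\varepsilon)\rfloor\}$. If $n\ge1$, then $\varepsilon<1/H$, so $\log K>n/16$. If $n=0$, then $d<2^{16}$, and it suffices to show $K_{\rm hier}\ge2$. This follows from Theorem 1 applied to constant correlation $1/2$. $\square$

### A.7. Proof of Theorem 6

For $\rho^+$, apply Lemma 4 to the partition with one cluster, taking $\rho'_{ij}=1/2$ and $\gamma=1/4$. The loss is at most $3/(2m)$.

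For $\rho=\rho^-$, consider a clustering of size $K$ and any rule of the stated kind that satisfies (1). For positive $a$, the derivation of (4) and (5) does not depend on the rule. Note also that $x^\top\rho x\ge\|x\|_1^2/2$ for $x\ge0$, because $\rho-\frac12\mathbf 1\mathbf 1^\top$ is positive semidefinite.

For an asset $l$ with partner $i$, set $a_l=1$ and $a_j=1/2$ for $j\ne l$. Then $a=\rho e_l+e_i/4$, so
$$
Q_a(x)=1-(x-e_l)^\top\rho\,(x-e_l)+x_i/2 .
$$
Thus $P^*=P_a([d])\ge Q_a(e_l+e_i/4)=17/16$, and a maximizer satisfies $\|x^*\|_1^2\le2P^*$.

If $i\notin R$, then $P_a(R)\le1$. If $l\notin R$, then $P_a(R)\le1/2$. Let $p_l$ be the probability that $R$ does not contain both $i$ and $l$. By (5), $p_l(P^*-1)\le2\varepsilon P^*$, so $p_l\le34\varepsilon$.

Now fix the partition and any randomness in the rule. Call an asset a *default* if it is selected when every volatility in its cluster equals $2$. There are at most $K$ defaults.

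If both $l$ and $i$ are selected under the volatilities above, they lie in different clusters. The cluster of $i$ then sees only volatilities equal to $2$, so $i$ is a default. Summing over $l$ and taking expectations gives
$$
(1-34\varepsilon)\,d\le\sum_l(1-p_l)\le K. \qquad\square
$$
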